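\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb P}

\title{Maximal Production under Seismicity Limits in Closed Reservoirs Controlled from the Earthquake Catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reservoir operators must keep the rate of induced seismicity below prescribed limits, yet they observe only individual earthquakes. This paper determines how much can be produced in this situation. The model is a closed reservoir, initially at rest, in which linear pressure diffusion drives Dieterich's seismicity-rate law, and earthquakes form a point process with that rate. Only bounds on the coefficients are known, the stress coupling may be nonlocal and change sign in space, and the regional limits exceed the background rates by a known margin. We give a formula for a capacity $q^*$ such that no bounded well schedule respecting the limits produces more than $q^*T+O(1)$ in time $T$. We then design a controller that uses only delayed regional event counts. With any prescribed probability $1-\alpha$, it respects all limits at all times and its mean production rate tends to $q^*$. Under a generic differentiability condition, its shortfall is at most $(\sigma+o(1))\sqrt{8T\log\log T}$ outside a set of horizons of logarithmic density zero, with an explicit constant $\sigma$. For almost every scaling of the regional seismic productivities, no bounded controller that respects the limits has a smaller constant. The design relies on short, rare shut-ins, which reveal the faults that remain active at capacity.
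\end{abstract}

\section{Introduction}

Fluid extraction and injection change the pore pressure of a reservoir, and the resulting stresses change the seismicity rate (SR) of nearby faults. The first process is commonly described by a diffusion equation and the second by Dieterich's ordinary differential equation \cite{Dieterich,SegallLu}. Together they form a PDE--ODE cascade with uncertain, heterogeneous coefficients. Its output cannot be measured directly: the SR is the intensity of a random sequence of earthquakes, and only that sequence is recorded.

The practical question is how fast such a reservoir can be operated without exceeding a given SR. Traffic-light schemes react to recorded events, with limited success \cite{Verdon}. Their adaptive versions fit a proportionality between event counts and fluid volume, the seismogenic index \cite{Shapiro,Mignan}. For the Groningen gas field, regulators have argued for a control loop in place of long-term prediction \cite{deWaal}.

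Guti\'errez-Oribio and Stefanou formulated the question as a feedback problem \cite{GS24,GS}. In \cite{GS} they prove that a super-twisting controller tracks regional pressures and SRs. Their theorem requires exact, continuous SR measurements and a coupling of one known sign. It also assumes that the closed-loop well rates and the accumulated net flux stay bounded, which excludes sustained net production. They list spatially varying signs, delays, sampling, saturation and prescribed net extraction as open directions. As reported there, feedback from random events is studied numerically in \cite{GSb}, and unknown control directions are treated in \cite{GSc}. To our knowledge, neither the maximal production compatible with an SR limit nor a catalog-based controller that provably attains it has been available for this system.

Learning under a constraint that must never be violated has been studied in other settings. Regret bounds of order $\sqrt T$, up to logarithms, are known for static linear constraints \cite{HCA} and for finite-dimensional linear systems \cite{SJ,HJA}. They do not apply to a nonlinear plant with unknown functions as coefficients. We do borrow from sequential statistics. Our update combines the safe dose search of Eichhorn and Zacks \cite{EZ} with slope estimation as in \cite{LR}. The iterated-logarithm confidence bounds go back to Darling and Robbins \cite{DR,Howard21}, and our lower bound adapts Farrell's change of measure over many scales \cite{Farrell}.

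In this paper we solve the production problem for a closed reservoir that starts at rest, with known coefficient bounds and limits above the background rates. Theorem~\ref{th:cap} gives a capacity $q^*$ that no bounded schedule can exceed in the long run, whatever the number of wells. Theorem~\ref{th:ctrl} gives a controller that, with probability $1-\alpha$, never violates a limit and attains $q^*$. Theorem~\ref{th:opt} shows that its second-order term is optimal too. For almost every scaling of the seismic productivities, and outside a sparse set of horizons $T$, the best achievable volume is
\[
 q^*T-(\sigma+o(1))\sqrt{8T\log\log T}.
\]
The constant $\sigma$ is the same whether the controller knows only bounds on the reservoir or knows everything except one number per region.

The main difficulty comes from stress shadows, that is, from faults that production unloads. At the edge of a shadow the SR equation loses exponential stability. Moreover, faults that are being switched off can mask the growth of others, so that a trend fitted to past data underestimates the response to the next rate increase. We handle the first effect with a barrier that calls for different laws when raising and lowering the rate. We handle the second with shut-in tests, which exploit the delayed recovery of shadowed faults (see \cite{Dempsey} for this phenomenon).

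Section~\ref{sec:problem} states the model and the objective. Section~\ref{sec:design} contains the controller and the three theorems. Section~\ref{sec:gron} applies them to the Groningen parameters of \cite{GS} and discusses limitations, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\medskip\noindent\textbf{Notation:} We write $a_+=\max(a,0)$, $\ell(T)=\log\log T$, and $|S|$ for the measure of a set $S$. A set $\mathcal N\subset[3,\infty)$ is \emph{negligible} if $\int_{\mathcal N}dT/(T\log T)<\infty$. Such a set has logarithmic density zero. A statement holds \emph{for typical $T$} if it holds outside a negligible set, which may be random. A bound that holds for typical $T$ for each tolerance $\delta>0$ also holds for typical $T$ with $\delta=o(1)$, by a diagonal argument.

\section{Problem Statement}\label{sec:problem}

Let $V\subset\mathbb R^{n_d}$, $n_d\in\{1,2,3\}$, be a bounded, connected Lipschitz domain. As in \cite{GS}, the pressure change satisfies
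\begin{equation}\label{eq:diff}
 u_t=-Au+\frac1\beta\sum_{p=1}^n\mathcal B_p(x)Q_p(t),\qquad u(\cdot,0)=0,
\end{equation}
where $A=-\beta^{-1}\nabla\cdot(\mathsf k\nabla\,\cdot\,)$ is the operator on $L^2(V)$ with no-flux boundary conditions. Here $\beta>0$ is the compressibility, $\mathsf k(x)$ is the mobility matrix, $\mathcal B_p$ is the normalized indicator of a well region of positive measure, and $Q_p>0$ means injection. The net production rate and the produced volume are
\[
 q(t)=-\sum_{p=1}^nQ_p(t),\qquad P(t)=\int_0^tq(\tau)\,d\tau .
\]
Storage problems are obtained by reversing signs.

The faults form a standard Borel space $X$ with a finite measure $dx$, partitioned into regions $X_1,\dots,X_m$ of positive measure. Their SR density obeys
\begin{equation}\label{eq:SR}
 R_t=R\big\{(\Gamma u)_t-\gamma_2(x)\,[R-R^*(x)]\big\},\qquad R(\cdot,0)=R^*,
\end{equation}
understood in time-integrated form. The function $R^*$ is the background density, and the linear map $\Gamma$ converts pressure into normalized Coulomb stress. The regional SRs and their integrals are
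\[
 y_i(t)=\int_{X_i}R(x,t)\,dx,\qquad \Lambda_i(t)=\int_0^ty_i(\tau)\,d\tau .
\]
Given limits $r_1,\dots,r_m>0$ and a maximal net rate $\bar q>0$, the objective is to make $P(T)$ as large as possible subject to $q\le\bar q$ and
\begin{equation}\label{eq:limits}
 y_i(t)\le r_i\qquad\text{for all }t\ge0\text{ and }i=1,\dots,m.
\end{equation}
We work under three assumptions.

\begin{assumption}\label{A1}
The coefficients are measurable and independent of time, and $\mathsf k$ is symmetric. Positive lower and upper bounds are known for $\beta$, $\gamma_2$, $R^*$ and the eigenvalues of $\mathsf k$. The map $\Gamma$ is bounded from $D(A)$, with its graph norm, to $L^\infty(X)$, and a bound on its norm is known. The domain, the well regions and $|X|$ are known.
\end{assumption}

\begin{assumption}\label{A2}
For a known $\theta\in(0,1)$, we have $\int_{X_i}R^*\,dx\le(1-\theta)r_i$ for all $i$.
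\end{assumption}

\begin{assumption}\label{A3}
The earthquakes form a point process on $(0,\infty)\times X$ with stochastic intensity $R(x,t)\,dx\,dt$. The number $N_i(t)$ of events in $X_i$ up to time $t$ is reported by time $t+\Delta$, where $\Delta$ is known.
\end{assumption}

A controller is \emph{admissible} if $Q$ is predictable with respect to the catalog and an independent random seed, $\|Q(t)\|\le\bar Q$ for some constant $\bar Q$, and $q(t)\le\bar q$. We let admissible controllers use event locations without delay, although ours will not. Since $R$ is then a bounded causal functional of the catalog (Appendix~\ref{app:cap}), the closed loop has a unique law \cite{Bremaud,Jacod}.

\begin{remark}
The coupling of \cite{GS} is $\Gamma u=\pm\gamma_1u$ with $\gamma_1>0$ and $X\subset V$. It satisfies Assumption~\ref{A1} because $D(A)\hookrightarrow L^\infty(V)$ \cite[Appendix~A.1]{GS}. So does any bounded $\gamma_1$ of variable sign. So does any integral operator with a bounded kernel, such as the poroelastic stress transfer to faults of arbitrary orientation at a positive distance from the reservoir. The regions need not contain wells, and there may be more regions than wells.
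\end{remark}

\section{Catalog Feedback Control Design}\label{sec:design}

\subsection{Seismic capacity}

Let $\mathbf 1$ be the constant function on $V$, and define
\begin{equation}\label{eq:F}
 \kappa=-\frac{\Gamma\mathbf 1}{\beta|V|\gamma_2},\qquad F_i(q)=\int_{X_i}\big(R^*+\kappa q\big)_+\,dx .
\end{equation}
When the pressure falls uniformly under a constant net rate $q$, the attracting equilibrium of \eqref{eq:SR} is $(R^*+\kappa q)_+$. The convex function $F_i$ is therefore the steady SR of region $i$. The \emph{capacity} and the \emph{shortfall} are
\begin{equation}\label{eq:qstar}
 q^*=\max\{q\in[0,\bar q]:F_i(q)\le r_i\text{ for all }i\},\qquad L(T)=q^*T-P(T).
\end{equation}
Assumption~\ref{A2} gives $q^*>0$. Region $i$ is \emph{binding} if $F_i(q^*)=r_i$. If no region is binding, then $q^*=\bar q$. Let $H=\{x\in X:R^*+\kappa q^*\le0\}$ be the set of faults in shadow at capacity, and put
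\begin{equation}\label{eq:sigma}
 b_i=\int_{X_i\setminus H}R^*\,dx,\qquad g_i=\int_{X_i\setminus H}\kappa\,dx,\qquad
 \sigma=\max_{i\text{ binding}}\frac{\sqrt{r_i}}{g_i},
\end{equation}
with $\sigma=0$ if no region is binding. The number $g_i$ is the right derivative of $F_i$ at $q^*$. In a binding region,
\begin{equation}\label{eq:g}
 g_i=\frac{r_i-b_i}{q^*}\ge\frac{\theta r_i}{\bar q}.
\end{equation}
The reservoir is \emph{regular} if $F_i$ is differentiable at $q^*$ for every binding $i$. This always holds when $\kappa\ge0$.

\begin{theorem}\label{th:cap}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $Q$ be any measurable schedule with $\|Q\|\le\bar Q$ and $q\le\bar q$. There is a constant $C_1$, depending only on $\bar Q$ and the known data, such that
\begin{equation}\label{eq:balance}
 \Lambda_i(T)\ge r_iT-g_iL(T)-C_1
\end{equation}
for every $T\ge0$ and every binding $i$. Consequently, if $\Lambda_i(T)\le r_iT$ for all $i$, and in particular if \eqref{eq:limits} holds, then
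\[
 P(T)\le q^*T+\frac{C_1\bar q}{\theta\min_ir_i}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cap}.\end{proof}

Thus cycling the rates, or redistributing them among the wells, gains at most a bounded volume over $q^*T$.

\subsection{Control law}

Fix a risk level $\alpha\in(0,1)$ and an allocation $w\in\mathbb R^n$ with $\sum_pw_p=1$. Negative entries represent reinjection. We set $Q(t)=-w\,q(t)$. A constant is called \emph{a priori} if it depends only on the known data and on $r_i$, $\bar q$, $w$, $\alpha$.

Let $\bar\kappa>0$ be an a priori bound on $|\kappa|$, and define
\begin{gather*}
 q_0=\min\Big\{\bar q,\frac{\theta\min_ir_i}{\bar\kappa|X|}\Big\},\qquad
 t_k=t_0\exp\frac{k}{\log(k+2)},\\
 \xi_k=\log\frac{12m(k+2)\log^2(k+2)}{\alpha},\qquad h_i(t,\xi)=\sqrt{2r_it\xi}+\xi .
\end{gather*}
Choose $t_0\ge3$ so large that $t_{k+1}-t_k>\Delta$ for all $k\ge0$. Note that $t_{k+1}/t_k\to1$ and $\xi_k/\ell(t_k)\to1$.

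The controller stores a certified rate $\hat q$ and estimates $\hat b_i$ of $b_i$, all piecewise constant and right-continuous. Initially $q=0$, $\hat q=q_0$ and $\hat b_i=0$. Write $z=\hat q-q$. The law has parameters $\varepsilon,j_0,C_1,C_2$ and consists of three rules.

\medskip\noindent\emph{Rate.} At each time $T_j=2^j$, $j\ge j_0$, a test begins. The rate is lowered to zero, and the wells are then kept shut during an interval $I_j$ of length $\sqrt j$. At all other times the rate is raised:
\begin{equation}\label{eq:rate}
 \dot q=\begin{cases}
 -\varepsilon z&\text{from }T_j\text{ until }q=0,\\
 0&\text{during }I_j,\\
 \varepsilon z^2&\text{otherwise}.
 \end{cases}
\end{equation}

\noindent\emph{Test.} Let $N_i(I_j)$ be the number of events in $X_i$ during $I_j$. A time $\Delta$ after the end of $I_j$, set
\begin{equation}\label{eq:bupdate}
 \hat b_i\leftarrow\min\Big\{(1-\theta)r_i,\ \max\Big\{\hat b_i,\ \frac{N_i(I_j)-h_i(\sqrt j,\xi_j)-C_2}{\sqrt j}\Big\}\Big\}.
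\end{equation}

\noindent\emph{Certification.} At time $t_{k+1}$, $k\ge0$, use the values just before that time to form $\hat g_i=(r_i-\hat b_i)/\hat q$, and set
\begin{equation}\label{eq:qupdate}
\begin{split}
 \tilde q_{i,k}&=\frac{P(t_k)}{t_k}+\frac{r_it_k-N_i(t_k)-h_i(t_k,\xi_k)-C_1}{\hat g_i\,t_k},\\
 \hat q&\leftarrow\min\big\{\bar q,\ \max\{\hat q,\ \min_i\tilde q_{i,k}\}\big\}.
\end{split}
\end{equation}

Physically, \eqref{eq:qupdate} is a Newton step from the mean past rate. It converts the unused allowance of earthquakes, less a statistical reserve, into additional production. The step is safe if $\hat g_i\ge g_i$, and this cannot be ensured by fitting a slope to past rates. For example, two faults with steady rates $1+2q$ and $(1-q)_+$ have total slope $1$ for $q<1$ and $2$ for $q>1$. By \eqref{eq:g}, however, an upper bound on $g_i$ follows from a lower bound on $b_i$. During a short shut-in the faults of $H$ have no time to recover, while the others return to their background rates. The test therefore measures $b_i$.

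\begin{theorem}\label{th:ctrl}
There are a priori values of $\varepsilon,j_0,C_1,C_2$, and a priori constants $C,\nu>0$, such that the controller \eqref{eq:rate}--\eqref{eq:qupdate} has the following properties for every reservoir satisfying Assumptions~\ref{A1}--\ref{A3}. For every catalog, $q$ is Lipschitz and $0\le q\le\bar q$. With probability at least $1-\alpha$:
\begin{enumerate}
\item the limits \eqref{eq:limits} hold at all times;
\item $0\le L(T)\le CT^{1-\nu}$ for all $T\ge1$, so that $P(T)/T\to q^*$;
\item if the reservoir is regular, then $L(T)=O\big(\sqrt{T\ell(T)}\big)$ as $T\to\infty$ and, for every $\delta>0$,
\[
 L(T)\le(\sigma+\delta)\sqrt{8T\ell(T)}\qquad\text{for typical }T.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ctrl}.\end{proof}

\begin{remark}
No hypothesis is made on closed-loop signals. Taking $\bar q$ equal to a constant net demand, Theorems~\ref{th:cap} and \ref{th:ctrl} show that this demand can be met on long-run average, within the limits, if and only if $F_i(\bar q)\le r_i$ for all $i$.
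\end{remark}

\subsection{Optimality}

For $\lambda\in(0,\infty)^m$, the \emph{scaled reservoir} is obtained by replacing $(R^*,\gamma_2)$ on $X_i$ by $(\lambda_iR^*,\gamma_2/\lambda_i)$. For a given schedule this multiplies $R$ by $\lambda_i$ on $X_i$ and leaves the pressure unchanged. Thus $\lambda_i$ is the seismic productivity of region $i$, and pressure measurements carry no information about it.

\begin{theorem}\label{th:opt}
Fix a reservoir satisfying Assumptions~\ref{A1} and \ref{A3}, and an admissible controller, which may depend on this reservoir but not on $\lambda$. For Lebesgue-almost every $\lambda$ such that $\lambda_iF_i(0)<r_i$ for all $i$, the scaled reservoir is regular and has the following property. Almost surely, either \eqref{eq:limits} fails at some time or, for every $\delta>0$,
\[
 L(T)\ge(\sigma-\delta)\sqrt{8T\ell(T)}\qquad\text{for typical }T.
\]
Here $L$ and $\sigma$ are those of the scaled reservoir.
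\end{theorem}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\begin{remark}
Some exceptional $\lambda$ must be allowed, since a controller can be tuned to a single reservoir. For $\lambda$ in any compact subset of the stated range, the scaled reservoirs share common bounds, so one controller from Theorem~\ref{th:ctrl} matches the lower bound on all of them, up to a null set. Unknown heterogeneity, unknown signs, reporting delays and the lack of event locations therefore cost nothing at this order.
\end{remark}

\section{Production Limits in the Groningen Reservoir}\label{sec:gron}

\subsection{Capacity of the fitted model}

The parameters fitted in \cite{GS} are $\Gamma u=-\gamma_1u$ with $\gamma_1=7.79\,d(x)$~MPa$^{-1}$, $\gamma_2=4.26$~km$^3$/event and $R^*=4.11\times10^{-4}$~events/(year\,km$^3$). Here $d$ is a normalized event density, and the total background rate is about $0.1$ events per year, so $|V|\approx240$~km$^3$. Since $\kappa>0$, there are no shadows at capacity. For one limit $r$ on the whole field, and $\bar q$ large, \eqref{eq:qstar} gives the maximal sustainable decline of the mean pressure:
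\[
 \frac{q^*}{\beta|V|}\approx\frac{r-0.1}{440\,\bar d}\ \text{MPa/year},
\]
where $\bar d$ is the spatial mean of $d$ and $r$ is in events per year. The ratio of the second-order term to $q^*T$ is
\[
 \frac{r}{r-0.1}\sqrt{\frac{8\,\ell(T)}{rT}} .
\]
It does not involve $\gamma_1$, $\gamma_2$ or the hydraulic parameters. For $r=10$ and $T=60$ years it is about $0.14$. This figure is only indicative, since the formula is asymptotic.

The first scenario of \cite{GS} holds a regional SR at its background value under a weighted demand constraint, which, as its authors note, does not fix the net extraction. Inequality \eqref{eq:tangent} below, with $S=X_i$, shows that this distinction is essential. If $\kappa>0$ on $X_i$ and $y_i$ stays at or below its background value, then $P(T)$ is bounded above uniformly in $T$. No bounded control combines that target with sustained net extraction.

\subsection{Comparison and limitations}

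Unlike \cite{GS}, we impose upper limits on the SR and do not track regional pressures. In exchange, the guarantee is based on recorded events, concerns net production, and comes with a converse.

The safety statement is not asymptotic, but the optimality statements are. They describe horizons that are long compared with the diffusion and relaxation times and contain many events, and they presume that the linear model remains valid during depletion. The constants in the controller are conservative, and no simulation is reported here. For non-regular reservoirs we obtain only items~1 and~2 of Theorem~\ref{th:ctrl}. The reservoir must be closed and start at rest, $\gamma_2$ must not depend on time, and earthquakes do not trigger aftershocks. Finally, a limit on the SR does not bound the magnitude of an individual event.

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{A1}--\ref{A3}, a closed reservoir has a seismic capacity, given by \eqref{eq:F}--\eqref{eq:qstar}, that no bounded schedule exceeds in the long run. Delayed event counts suffice to attain it while respecting the limits at all times with high probability, even when the sign of the stress coupling varies in space. For almost every productivity and typical horizons, the unavoidable cost of learning from earthquakes is $\sigma\sqrt{8T\log\log T}$ to leading order. Aftershock clustering, drained boundaries and fields already in production remain to be treated.

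\appendix

\section{Proof of Theorem~\ref{th:cap}}\label{app:cap}

In this appendix, $C$ denotes constants that depend only on the known data and $\bar Q$. Pointwise statements hold for almost every $x\in X$.

\subsection{Estimates for the diffusion process}

The mean pressure is $\bar u=-P/(\beta|V|)$. The remainder $\tilde u=u-\bar u$ solves $\tilde u_t=-A\tilde u+\sum_pf_pQ_p$, where $f_p=\beta^{-1}(\mathcal B_p-|V|^{-1})\in L^2(V)$ has mean zero. The Poincar\'e inequality gives a known lower bound $\omega>0$ for the nonzero eigenvalues of $A$. For $\mu\ge\omega$ and bounded $\psi$,
\[
 \Big|\mu\int_0^te^{-\mu(t-\tau)}\psi(\tau)\,d\tau\Big|\le2\sup_{\tau\le t}e^{-\omega(t-\tau)/2}|\psi(\tau)| .
\]
Following \cite[Appendix~A.1]{GS}, we apply this to each eigenfunction coefficient and sum the squares. With $\psi=Q_p$, we find that $\tilde u$ is bounded in $D(A)$, and it is continuous there by dominated convergence. If $Q$ is Lipschitz and $Q(0)=0$, then $\tilde u_t$ solves the same problem with $\dot Q$ in place of $Q$. Hence $\rho=\gamma_2^{-1}\Gamma\tilde u$ satisfies
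\begin{equation}\label{eq:rho}
 \|\rho(t)\|_\infty\le C,\qquad
 \|\rho_t(t)\|_\infty\le C\sup_{\tau\le t}e^{-\omega(t-\tau)/2}\|\dot Q(\tau)\|,
\end{equation}
the second bound being valid in the Lipschitz case.

\subsection{Balance law for the SR}

Put $\Phi(x,t)=R^*t+\kappa P(t)+\rho(x,t)$. Then \eqref{eq:SR} reads $(\log R)_t=\gamma_2(\Phi_t-R)$, which is linear in $1/R$. For $s\le t$ we obtain the known integrated forms \cite{Heimisson}
\begin{align}
 \frac1{R(t)}&=\frac{e^{-\gamma_2\Phi(t)}}{R^*}+\gamma_2\int_0^te^{-\gamma_2(\Phi(t)-\Phi(\tau))}\,d\tau,\label{eq:inv}\\
 \int_s^tR\,d\tau&=\Phi(t)-\Phi(s)-\frac1{\gamma_2}\log\frac{R(t)}{R(s)}\label{eq:int1}\\
 &=\frac1{\gamma_2}\log\Big(1+\gamma_2R(s)\int_s^te^{\gamma_2(\Phi(\tau)-\Phi(s))}\,d\tau\Big).\label{eq:int2}
\end{align}
By \eqref{eq:rho}, $|\Phi(t)-\Phi(\tau)|\le C$ when $|t-\tau|\le1$. Using the first term of \eqref{eq:inv} for $t\le1$ and the second for $t\ge1$ gives
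\begin{equation}\label{eq:Rbound}
 0<R\le C .
\end{equation}
Integrate \eqref{eq:int1}, with $s=0$, over a measurable $S\subset X_i$. By \eqref{eq:rho}, \eqref{eq:Rbound} and the positivity of $R$ on $X_i\setminus S$,
\begin{equation}\label{eq:tangent}
 \Lambda_i(T)\ge T\int_SR^*\,dx+P(T)\int_S\kappa\,dx-C_1 .
\end{equation}
For binding $i$, take $S=X_i\setminus H$. Since $b_i+g_iq^*=r_i$, this is \eqref{eq:balance}. The bound on $P(T)$ follows from \eqref{eq:g}, or from $q\le\bar q=q^*$ if no region is binding. \qed

\section{Proof of Theorem~\ref{th:ctrl}}\label{app:ctrl}

We first prove bounds that hold for every catalog. We then show that, on an event of probability at least $1-\alpha$, the estimates $\hat q$ and $\hat b_i$ never exceed $q^*$ and $b_i$. The shortfall is estimated last. In this appendix, $C$ denotes a priori constants that do not depend on $C_2$. We take $C_1$ from Theorem~\ref{th:cap} with $\bar Q=\|w\|\bar q$.

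\subsection{Bounds valid for every catalog}

The function $\hat q$ is nondecreasing with values in $[q_0,\bar q]$. Hence $z$ jumps only upwards, and $\dot z\ge-\varepsilon z^2$ between jumps. It follows that
\begin{equation}\label{eq:z}
 z(t)\ge\frac1{q_0^{-1}+\varepsilon t},\qquad z(\tau)\le z(t)e^{\varepsilon\bar q(t-\tau)}\quad(\tau\le t).
\end{equation}
In particular $0\le q<\hat q\le\bar q$ and $|\dot q|\le\varepsilon(1+\bar q)z$.

\begin{lemma}\label{lem:barrier}
Let $c_0=\theta\min_ir_i/(\bar q|X|)$. For a sufficiently small a priori $\varepsilon>0$,
\[
 |\rho_t|\le\tfrac12c_0z,\qquad R\le(R^*+\kappa q)_++c_0z\qquad\text{at all times.}
\]
\end{lemma}
\begin{proof}
Take $\varepsilon\bar q\le\omega/2$. Then \eqref{eq:rho} and \eqref{eq:z} give $|\rho_t|\le C\varepsilon z$, with $C$ independent of $\varepsilon$. This proves the first bound for small $\varepsilon$.

Fix $x$ and let $B=(R^*+\kappa q)_++c_0z$. This function jumps only upwards, and $R(0)<B(0)$. Whenever $R>B$,
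\[
 R_t=\gamma_2R\,(R^*+\kappa q+\rho_t-R)\le-\tfrac12\gamma_2c_0zB .
\]
It suffices to show that $\dot B\ge-\frac12\gamma_2c_0zB$ almost everywhere, for then $(R-B)_+$ is nonincreasing and thus zero. While the rate is raised, $\dot B\ge-\varepsilon(\bar\kappa+c_0)z^2$ and $B\ge c_0z$. While it is lowered and $\kappa(x)>0$, we have $\dot B\ge-\varepsilon\bar\kappa z$ and $B\ge R^*$. In all other cases $\dot B\ge0$. The inequality therefore holds if
\[
 2\varepsilon(\bar\kappa+c_0)\le c_0^2\inf\gamma_2,\qquad 2\varepsilon\bar\kappa\le c_0\inf(\gamma_2R^*).\qedhere
\]
\end{proof}

Fix this $\varepsilon$. By convexity and Assumption~\ref{A2}, $F_i(q)\le r_i-\theta r_i(q^*-q)/\bar q$ on $[0,q^*]$. Lemma~\ref{lem:barrier} thus gives, whenever $\hat q\le q^*$,
\begin{equation}\label{eq:safe}
 y_i\le F_i(q)+c_0|X|z\le r_i-\frac{\theta r_i}{\bar q}(q^*-q)+\frac{\theta r_i}{\bar q}z\le r_i .
\end{equation}

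While the rate is lowered, $z(t)\ge z(T_j)e^{\varepsilon(t-T_j)}$. By \eqref{eq:z} and $z\le\bar q$, this phase lasts at most $Cj$. Fix $j_0\ge1$ such that, for $j\ge j_0$, test $j$ and its reporting delay end before $\frac32T_j$.

Equation \eqref{eq:rate} gives $\int z^2\,dt\le\bar q/\varepsilon$ over each raising phase, and $\int z\,dt\le\bar q/\varepsilon+\bar q\sqrt j$ over test $j$. Applying the Cauchy--Schwarz inequality to each raising phase and summing a geometric series, we get
\begin{equation}\label{eq:intz}
 \int_0^tz\,d\tau\le C\sqrt t\qquad(t\ge0).
\end{equation}

\subsection{Fluctuations of the catalog}

We use Bernstein's inequality in the following form \cite{Howard20}. If a counting process $N$ has a continuous compensator $\Lambda$ bounded by a constant $v$, then
\begin{equation}\label{eq:bern}
 \Prob\Big(\sup_t|N(t)-\Lambda(t)|>\sqrt{2v\xi}+\xi\Big)\le2e^{-\xi}\qquad(\xi>0).
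\end{equation}
Put $M_i=N_i-\Lambda_i$ and $M^*(T)=\max_i\sup_{t\le T}|M_i(t)|$.

\begin{lemma}\label{lem:typ}
For any admissible controller and any $\delta>0$, almost surely $M^*(T)\le\delta\sqrt{T\ell(T)}$ for typical $T$.
\end{lemma}
\begin{proof}
By \eqref{eq:Rbound}, the intensities are bounded. Applying \eqref{eq:bern} with $\xi=c\,\ell(T)$ and $c>0$ small, the inequality fails at a large $T$ with probability at most $2m(\log T)^{-c}$. This is integrable against $dT/(T\log T)$, and Tonelli's theorem concludes the proof.
\end{proof}

Let $\widetilde M_i(t)=\int_0^t1_{\{y_i\le r_i\}}\,dM_i$. Let $\mathcal G$ be the event that, for all $i$, $k\ge0$ and $j\ge j_0$,
\[
 \sup_{t\le t_k}|\widetilde M_i(t)|\le h_i(t_k,\xi_k),\qquad |\widetilde M_i(I_j)|\le h_i(\sqrt j,\xi_j),
\]
where $\widetilde M_i(I_j)$ is the increment over $I_j$. The endpoints of $I_j$ are stopping times, so \eqref{eq:bern} applies to both families. Since $\sum_{k\ge2}(k\log^2k)^{-1}<3$, we get $\Prob(\mathcal G)\ge1-4m\sum_ke^{-\xi_k}\ge1-\alpha$.

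From now on we work on $\mathcal G$. Call a time $t$ \emph{valid} if $\hat q\le q^*$ and $\hat b_i\le b_i$ for all $i$ on $[0,t)$. If $t$ is valid, then on $[0,t]$ the limits hold by \eqref{eq:safe}, $\widetilde M_i=M_i$, and $L$ is nonnegative and nondecreasing.

\subsection{A first bound on the shortfall}

For $t\in[t_{k+1},t_{k+2})$, rule \eqref{eq:qupdate} and $q^*\le\bar q$ give
\begin{align}
 \dot L(t)&=q^*-\hat q(t)+z(t)\le\max_i(q^*-\tilde q_{i,k})_++z(t),\label{eq:Ldot}\\
 q^*-\tilde q_{i,k}&=\frac{L(t_k)}{t_k}-\frac{r_it_k-\Lambda_i(t_k)-M_i(t_k)-h_i(t_k,\xi_k)-C_1}{\hat g_i\,t_k}.\label{eq:step}
\end{align}
Whatever the value of $C_2$, we have $\theta r_i/\bar q\le\hat g_i\le r_i/q_0$.

\begin{lemma}\label{lem:first}
Let $\nu=\theta q_0/(4\bar q)$. If $T\ge1$ is valid, then $L(T)\le CT^{1-\nu}$.
\end{lemma}
\begin{proof}
For $t_k\le T$, \eqref{eq:safe} and \eqref{eq:intz} give $r_it_k-\Lambda_i(t_k)\ge\theta r_iL(t_k)/\bar q-C\sqrt{t_k}$. Also $|M_i(t_k)|\le h_i(t_k,\xi_k)\le Ct_k^{2/3}$. Hence
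\[
 q^*-\tilde q_{i,k}\le(1-4\nu)\frac{L(t_k)}{t_k}+Ct_k^{-1/3}.
\]
Since $L$ is nondecreasing and $t_{k+2}/t_k\to1$, there is an a priori $\tau_0\ge1$ such that
\[
 \dot L\le(1-\nu)\frac Lt+Ct^{-1/3}+z\qquad\text{on }[\tau_0,T).
\]
Thus $(t^{\nu-1}L)'\le Ct^{\nu-4/3}+t^{\nu-1}z$. As $\nu<1/4$, the integral of the right side over $[\tau_0,\infty)$ is at most $C$, by \eqref{eq:intz} and an integration by parts. Finally, $L(t)\le\bar qt$ for $t\le\tau_0$.
\end{proof}

\subsection{Shut-in tests}

\begin{lemma}\label{lem:test}
There is an a priori constant $C_2$ such that $\int_{I_j}y_i\,dt\le b_i\sqrt j+C_2$ whenever the end of $I_j$ is valid. If all times are valid, then $j^{-1/2}\int_{I_j}y_i\,dt\to b_i$.
\end{lemma}
\begin{proof}
Let $e_j=q^*-q(T_j)$. The rate is nondecreasing on $[\frac34T_j,T_j]$, so Lemma~\ref{lem:first} gives
\[
 e_j\le4L(T_j)/T_j\le C2^{-\nu j}.
\]

Let $x\in H$. Then $R^*+\kappa q\le\bar\kappa(q^*-q)$, and Lemma~\ref{lem:barrier} gives $R(x,T_j)\le Ce_j$. During the test, $q^*-q\le z+e_j$ because $\hat q$ is nondecreasing. Therefore
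\[
 (\log R)_t\le\gamma_2(R^*+\kappa q+\rho_t)\le C(z+e_j).
\]
The test lasts at most $Cj$, and the integral of $z$ over it is at most $C\sqrt j$. Consequently
\[
 \int_{I_j}R\,dt\le C\sqrt j\;2^{-\nu j}e^{C\sqrt j}\le C\qquad(x\in H).
\]

For any $x$, and $s\le\tau$ in $I_j$, we have $|\Phi(\tau)-\Phi(s)-R^*(\tau-s)|\le C$. By \eqref{eq:int2} and \eqref{eq:Rbound}, $\int_{I_j}R\,dt\le R^*\sqrt j+C$. We use this on $X_i\setminus H$ and the previous bound on $X_i\cap H$. This proves the first claim. None of these constants depends on the value used in \eqref{eq:bupdate}, so the choice of $C_2$ is not circular.

Now let all times be valid and let $x\notin H$. Since $0\le q\le q^*$,
\[
 R^*+\kappa q\ge a(x):=\min\{R^*,R^*+\kappa q^*\}>0 .
\]
Hence $\Phi(t)-\Phi(\tau)\ge a(x)(t-\tau)-C$ for $\tau\le t$, and \eqref{eq:inv} gives $1/R\le C(1+1/a(x))$. By \eqref{eq:int1} and \eqref{eq:Rbound}, $j^{-1/2}\int_{I_j}R\,dt\to R^*(x)$. Fatou's lemma and the first claim give the second.
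\end{proof}

\subsection{Safety}

We show by induction over the updates, which are finite in number on bounded intervals, that all times are valid. Initially $\hat b_i=0\le b_i$. Also $q_0\le q^*$, because $F_i(q_0)\le F_i(0)+\bar\kappa|X|q_0\le r_i$.

Suppose that \eqref{eq:bupdate} is applied at a valid time. By the definition of $\mathcal G$ and Lemma~\ref{lem:test},
\[
 N_i(I_j)-h_i(\sqrt j,\xi_j)-C_2\le b_i\sqrt j,
\]
so $\hat b_i\le b_i$ is preserved.

Suppose that \eqref{eq:qupdate} is applied at a valid time. If no region is binding, then $\hat q\le\bar q=q^*$. Otherwise let $i$ be binding. By \eqref{eq:g}, $\hat g_i\ge g_i$. By the definition of $\mathcal G$, \eqref{eq:balance} and $L\ge0$,
\[
 r_it_k-N_i(t_k)-h_i(t_k,\xi_k)-C_1\le r_it_k-\Lambda_i(t_k)-C_1\le g_iL(t_k)\le\hat g_iL(t_k).
\]
Thus $\tilde q_{i,k}\le q^*$, and $\hat q\le q^*$ is preserved.

All times are therefore valid. Items~1 and~2 follow from \eqref{eq:safe} and Lemma~\ref{lem:first}.

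\subsection{The second-order term}

Let the reservoir be regular, and fix $\delta\in(0,1/12)$. The symbols $O(\cdot)$ and the word ``large'' may now depend on the reservoir, the realization and $\delta$.

Since $q\le\hat q\le q^*$, $\hat q$ is monotone and $P(T)/T\to q^*$, we have $\hat q\to q^*$. By Lemma~\ref{lem:test} and $h_i(\sqrt j,\xi_j)=o(\sqrt j)$, we have $\hat b_i\to b_i$. Hence $\hat g_i\to g_i$ for binding $i$.

If $i$ is not binding, then the first inequality in \eqref{eq:safe} gives
\[
 \Lambda_i(t)\le F_i(q^*)t+CL(t)+C\sqrt t=F_i(q^*)t+o(t).
\]
As $F_i(q^*)<r_i$, \eqref{eq:step} shows that $\tilde q_{i,k}>q^*$ for large $k$.

If $i$ is binding, regularity provides $\eta>0$ such that $F_i(q)\le r_i-(1-\delta)g_i(q^*-q)$ on $[q^*-\eta,q^*]$. For large $t$, the inequality $q(t)<q^*-\eta$ implies $z(t)>\eta/2$. In either case, \eqref{eq:safe} gives
\[
 y_i\le r_i-(1-\delta)g_i(q^*-q)+O(z)\qquad\text{for large }t.
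\]
By \eqref{eq:intz}, $r_it-\Lambda_i(t)\ge(1-\delta)g_iL(t)-O(\sqrt t)$. Inserting this in \eqref{eq:step}, and using $g_i\le\hat g_i\to g_i$, we obtain for large $k$
\[
 q^*-\tilde q_{i,k}\le2\delta\frac{L(t_k)}{t_k}+\frac{h_i(t_k,\xi_k)+M^*(t_k)+O(\sqrt{t_k})}{g_it_k}.
\]
Recall that $h_i(t_k,\xi_k)\sim\sqrt{2r_it_k\ell(t_k)}$ and $t_{k+2}/t_k\to1$. By \eqref{eq:Ldot} and \eqref{eq:g}, for large $t$,
\[
 \dot L\le3\delta\frac Lt+(\sigma+\delta)\sqrt{\frac{2\ell(t)}t}+C\frac{M^*(t)}t+z .
\]
We integrate with the factor $(T/t)^{3\delta}\le(T/t)^{1/4}$. The initial value and the term $z$ contribute $O(\sqrt T)$, so
\[
 L(T)\le\frac{\sigma+\delta}{1-6\delta}\sqrt{8T\ell(T)}+CT^{1/4}\int_3^Tt^{-5/4}M^*(t)\,dt+O(\sqrt T).
\]
On $\mathcal G$ we have $M^*(t)\le C\sqrt{t\ell(t)}$ for $t\ge3$. This proves $L(T)=O(\sqrt{T\ell(T)})$. Splitting the integral at $\delta^4T$ bounds the middle term by
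\[
 C\delta\sqrt{T\ell(T)}+C\delta^{-1}M^*(T).
\]
By Lemma~\ref{lem:typ}, applied with $\delta^2$, this is almost surely at most $C\delta\sqrt{T\ell(T)}$ for typical $T$. Letting $\delta\to0$ along a sequence proves item~3. \qed

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Each convex function $F_i$ has at most countably many points of non-differentiability. The scaled reservoir can fail to be regular only if $\lambda_iF_i(q)=r_i$ for some $i$ and one of these points $q$. This excludes a null set of $\lambda$.

\subsection{The margin below a limit}

Fix $i$ and all coordinates of $\lambda$ except $\lambda_i=e^v$. Write $\Prob_v$ for the closed-loop law. Let $y_i^1$ and $\Lambda_i^1$ be the quantities that the applied schedule would generate with $\lambda_i=1$. As functionals of the catalog and the seed, they do not depend on $v$. Put
\[
 Z(T)=\log\max_{t\le T}\frac{y_i^1(t)}{r_i},\qquad \phi(T)=\sqrt{\frac{2\ell(T)}{r_iT}} .
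\]
The process $Z$ is nondecreasing, and under $\Prob_v$ limit $i$ holds on $[0,T]$ exactly when $v+Z(T)\le0$. The likelihood formula for point processes \cite{Bremaud,Jacod} states that, on the events observed by time $T$,
\begin{equation}\label{eq:LR}
 \frac{d\Prob_{v+\zeta}}{d\Prob_v}=\exp\big\{\zeta N_i(T)-(e^\zeta-1)e^v\Lambda_i^1(T)\big\}.
\end{equation}

Fix $0<c<c'<1$, and choose $\eta>0$ with $c'^2+\eta\sqrt{2/r_i}<1$. Define
\[
 E(T,v)=\{-c\phi(T)\le v+Z(T)\le0\}\cap\big\{N_i(T)-e^v\Lambda_i^1(T)\ge-\eta\sqrt{T\ell(T)}\big\},
\]
and take $\zeta=c'\phi(T)$. On $E(T,v)$ we have $e^v\Lambda_i^1(T)\le r_iT$. The exponent in \eqref{eq:LR} is therefore at least
\[
 -\zeta\eta\sqrt{T\ell(T)}-(e^\zeta-1-\zeta)r_iT\ge-\ell(T)
\]
for $T\ge\tau_1$, where $\tau_1$ does not depend on $v$. Hence
\begin{equation}\label{eq:shift}
 \frac{\Prob_v(E(T,v))}{\log T}\le\Prob_{v+\zeta}\big((c'-c)\phi(T)\le v+\zeta+Z(T)\le c'\phi(T)\big).
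\end{equation}
Enlarge $\tau_1$ so that $\phi\le1$ and $T^{1/4}\phi(T)$ is decreasing on $[\tau_1,\infty)$. For a fixed path and a fixed $v'$, suppose that $(c'-c)\phi(T)\le v'+Z(T)\le c'\phi(T)$ at two times $\tau_1\le T'<T''$. As $Z$ is nondecreasing,
\[
 (c'-c)\phi(T')\le c'\phi(T'')\le c'(T'/T'')^{1/4}\phi(T').
\]
The set of such times thus has $dT/T$-measure at most $4\log(c'/(c'-c))$.

Integrate \eqref{eq:shift} over $v$ in a bounded interval $J$, substitute $v'=v+\zeta\in J+[0,1]$, and then integrate against $dT/T$. Tonelli's theorem gives
\[
 \int_J\int_{\tau_1}^\infty\Prob_v(E(T,v))\,\frac{dT}{T\log T}\,dv\le4(|J|+1)\log\frac{c'}{c'-c}<\infty .
\]
So, for almost every $v$, the set of $T$ at which $E(T,v)$ occurs is almost surely negligible. By Lemma~\ref{lem:typ}, the second condition in $E(T,v)$ holds for typical $T$. Therefore, almost surely on the event that \eqref{eq:limits} holds, there is a negligible set $\mathcal N$ such that
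\begin{equation}\label{eq:margin}
 y_i(t)\le r_ie^{-c\phi(t)}\qquad(t\ge3,\ t\notin\mathcal N).
\end{equation}
By Fubini's theorem, this is true for almost every $\lambda$, simultaneously for all $i$ and all rational $c\in(0,1)$.

\subsection{From the margin to the shortfall}

Let $\delta\in(0,1/4)$, and let $\mathcal N'$ be the set of $T\ge3$ with $\int_{\mathcal N\cap[\delta T,T]}dt/t>\delta$. It is negligible, since
\[
 \int_{\mathcal N'}\frac{dT}{T\log T}\le\frac1\delta\int_{\mathcal N}\frac{dt}t\int_t^{t/\delta}\frac{dT}{T\log T}
 \le\frac{\log(1/\delta)}\delta\int_{\mathcal N}\frac{dt}{t\log t}.
\]
For large $T\notin\mathcal N'$ we have $\int_{[\delta T,T]\setminus\mathcal N}t^{-1/2}\,dt\ge(2-2\sqrt\delta-\delta)\sqrt T$. We use \eqref{eq:margin} on $[\delta T,T]\setminus\mathcal N$ and $y_i\le r_i$ elsewhere. Since $\ell(\delta T)\sim\ell(T)$, this gives
\[
 r_iT-\Lambda_i(T)\ge(c-o(1))\big(1-\sqrt\delta-\delta/2\big)\sqrt{8r_iT\ell(T)} .
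\]
The scaled reservoir satisfies Assumptions~\ref{A1} and \ref{A2} with suitable constants. Choose a binding region that attains the maximum in \eqref{eq:sigma}. By \eqref{eq:balance}, $g_iL(T)\ge r_iT-\Lambda_i(T)-C_1$. Taking $c$ close to $1$ and $\delta$ small proves the theorem. If no region is binding, then $\sigma=0$ and $L\ge0$, because $q\le\bar q=q^*$. \qed

\end{document}
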